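\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\by}{\mathbf y}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\VEC}{vec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rows}{rows}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimum team mean-squared error filtering over arbitrary graphs:
finite cost and minimal filter order}
\author{Claude}
\date{Autonomous unpublished manuscript}
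\maketitle

\begin{abstract}
Several agents observe a linear Gaussian process of dimension $d$, relay their
measurements over a directed graph with delays, and minimize a coupled
quadratic estimation error. For a strongly connected graph and a positive
definite weight, Afshari and Mahajan showed that each agent needs only one
$d$-dimensional Kalman filter and a buffer of recent measurements. We solve the
problem for every directed graph and every positive semi-definite weight. When
the process is stabilizable from its noise, we give a necessary and sufficient
condition for the long-run average error to be finite, and under that condition
we construct an optimal time-invariant filter. For positive definite weights we
then determine the order of this filter. Besides a buffer, each scalar estimate
of agent~$i$ requires at most $\nu_i d$ states, where $\nu_i$ is an explicit
integer that depends only on the reachability relation of the graph and the
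dimensions of the estimates. The bound is exact for every graph and all delays:
for almost every model, no linear filter with fewer states is optimal, even if
it is time-varying and has an arbitrarily long finite buffer. In particular,
for almost every model, $d$ states per agent suffice if and only if the graph
is strongly connected.
\end{abstract}

\section{Introduction}

When vehicles in a platoon or a formation act on separate estimates of a shared
state, their errors interact. Errors in spacing or in the position of the
centroid can matter as much as each vehicle's own error. Afshari and
Mahajan~\cite{AM} model this by a quadratic cost that couples the errors of all
agents, and they call its minimizers \emph{minimum team mean-squared error}
(MTMSE) estimates. Their filter assumes that the communication graph is
strongly connected. All sufficiently old measurements are then known to
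everyone, and one Kalman filter summarizes them. This assumption fails if
messages travel only down a platoon, if a leader broadcasts to silent
followers, or if one vehicle loses its radio.

A small example shows what changes. Let $x(t)$ be a scalar Gaussian random walk
whose increments have unit variance. Agent $i\in\{1,2\}$ observes
$y_i(t)=x(t)+v_i(t)$, where the noise variances are $1/2$ and $4/3$. With
$e_i=x-\hat z_i$, the cost per step is
\[
  e_1^2+e_2^2+(e_1+e_2)^2 .
\]
If the agents exchange measurements with a delay, then by~\cite{AM} each of
them needs one scalar state and a buffer. Now remove both links, and write
$\mathcal E_\theta[y](t)=\sum_{k=0}^{t-1}\theta(1-\theta)^k y(t-k)$ for an
exponential average. The optimal steady-state estimates become
\begin{equation}\label{eq:intro}
  \hat z_1=\tfrac{10}{7}\,\mathcal E_{3/4}[y_1]-\tfrac37\,\mathcal E_{1/2}[y_1],
  \qquad
  \hat z_2=\tfrac{5}{14}\,\mathcal E_{3/4}[y_2]+\tfrac9{14}\,\mathcal E_{1/2}[y_2]
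\end{equation}
(see Sec.~\ref{sec:examples}). Each agent receives less data than before, but
its filter has two states instead of one.

This raises two questions: \emph{on an arbitrary graph, when can the team keep
its error bounded, and how many states does each agent need to be optimal?} We
answer the first in Sec.~\ref{sec:filtering} and the second in
Sec.~\ref{sec:order}. Examples follow in Sec.~\ref{sec:examples}, and the main
proofs are in the appendices.

\subsection{Literature overview}

Linear strategies are optimal for static quadratic Gaussian teams by a theorem
of Radner~\cite{Radner}. Barta~\cite{Barta} turned a continuous-time team
filtering problem without communication into a Kalman filtering problem for
several copies of the state; see also Andersland and Teneketzis~\cite{AT}.
Gattami and Mitter~\cite{GM} carried this construction to discrete time and to
information patterns with sparsity and delays, including patterns with no
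common information. For a positive definite weight, they obtain a Kalman-type
recursion for $n$ copies of a state that is augmented with delayed
measurements. Thus the existence of some finite-dimensional recursion on a
general graph is known. That work does not characterize when the weighted cost
stays bounded, and it gives no lower bound on the order. The filter
of~\cite{AM} has a much smaller recursive state, but it requires strong
connectivity.

Our finite horizon result is a variant of the construction in~\cite{Barta,GM}.
It is also related to vectorization in decentralized
control~\cite{RL}. We avoid augmenting the state by ordering measurements by
their time stamps. This idea appears in the reorganized innovation method of
Zhang \emph{et al.}~\cite{ZXZS}, and a related split into recent and old data
is used by Lamperski and Doyle~\cite{LD}.

Orders of optimal decentralized \emph{controllers} have been studied for plants
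whose dynamics conform to the graph. Shah and Parrilo~\cite{SP} bound the
degree for state feedback over a partially ordered set. Lessard and
Lall~\cite{LL} give a generically minimal controller for two players, and
Kashyap and Lessard~\cite{KL} give generically minimal local controllers for
dynamically decoupled agents. In our problem the dynamics are unrelated to the
graph. Our analysis uses a family of orthogonal projections indexed by a
partial order. Such families go back to Halmos~\cite{Halmos} for two subspaces
and are studied in~\cite{OR}. The passage from Hankel rank to state dimension
is classical~\cite{HK}.

\subsection{Contributions of the paper}

We extend the filtering theorems of~\cite[Theorems~2 and~3]{AM} as follows.

First, we allow any directed graph and any positive semi-definite weight. The
finite horizon solution uses a Riccati recursion whose size does not depend on
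the delays (Theorem~\ref{thm:finite}).

Second, we keep the stabilizability assumption of~\cite{AM} but replace strong
connectivity and detectability by one condition, \emph{team detectability}. It
is necessary and sufficient for a finite average cost, and it yields an optimal
time-invariant filter (Theorem~\ref{thm:infinite}).

Third, and most importantly, for positive definite weights we find the minimal
order of each scalar estimate (Theorem~\ref{thm:order}). It is at most
$\nu_i d$ for every model that is stabilizable and team detectable. Among
linear filters with a finite buffer, it equals $\nu_i d$ for almost every
model. The setting of~\cite{AM} is the case $\nu_i=1$. To our knowledge, the
order of the team-optimal filter had not been determined for general graphs.

\subsection{Notation}

We write $\VEC$ for column stacking, $\rows$ for vertical concatenation,
$\otimes$ for the Kronecker product, and $e_a$ for a standard basis vector. For
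$D\subseteq\{1,\dots,m\}$, $\R^D$ is the subspace of vectors in $\R^m$ that
vanish outside $D$. A matrix is \emph{stable} if its spectral radius is less
than one. ``Almost every'' refers to Lebesgue measure, with covariance and
weight matrices ranging over the positive definite cone. We often use the fact
that a real-analytic matrix function on a connected open set attains its
maximal rank almost everywhere.

\section{MTMSE filtering over an arbitrary graph}\label{sec:filtering}

\subsection{Graph theoretic terminology}

The agents $N=\{1,\dots,n\}$ are the nodes of a directed graph whose edges
carry positive integer delays. Let $\ell_{ji}$ be the least total delay of a
path from $j$ to $i$, with $\ell_{ii}=0$ and $\ell_{ji}=\infty$ if there is no
path. Let $\tau$ be the largest finite $\ell_{ji}$. We write $j\preceq i$, and
say that $j$ \emph{reaches} $i$, if $\ell_{ji}<\infty$.

A \emph{component} is a strongly connected component. The relation $\preceq$
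partially orders the components, and we also use it between agents and
components. Two components are \emph{incomparable} if neither reaches the
other. Join each incomparable pair by an undirected edge, and call the
connected pieces of the resulting graph \emph{stages}. A component that is
comparable with both members of an incomparable pair precedes both or follows
both. Hence, given two stages, all components of one precede all components of
the other. We number the stages $1,2,\dots$ in this order.

\subsection{Model and problem formulation}

The state $x(t)\in\R^d$ and the measurements $y_j(t)\in\R^{d_y^j}$ satisfy
\[
  x(t+1)=Ax(t)+w(t),\qquad y_j(t)=C_jx(t)+v_j(t),\qquad t\ge1 .
\]
Let $y$, $v$ and $C$ be the stacked versions of $y_j$, $v_j$ and $C_j$, and set
$y(t)=0$ for $t\le0$. Agents relay everything they learn, so at time $t$
agent~$i$ knows
\[
  I_i(t)=\{y_j(t') : j\in N,\ 1\le t'\le t-\ell_{ji}\}.
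\]
It produces an estimate $\hat z_i(t)\in\R^{d_z^i}$ of $L_ix(t)$, which may be
any square-integrable function of $I_i(t)$. All dimensions are positive. Put
$m=\sum_i d_z^i$, $\hat z=\VEC(\hat z_1,\dots,\hat z_n)$ and
$L=\rows(L_1,\dots,L_n)$. Each \emph{coordinate} $a\in\{1,\dots,m\}$ of
$\hat z$ belongs to one agent $i(a)$; we denote its value by $\hat z^a$. The
error of a strategy at time $t$ is
\[
  J(t)=\E\big[(Lx(t)-\hat z(t))^\T S\,(Lx(t)-\hat z(t))\big],
\]
where $S\ge0$ is a nonzero symmetric matrix.

\begin{problem}[Finite horizon]\label{prob:finite}
Minimize $\sum_{t=1}^T J(t)$.
\end{problem}

\begin{problem}[Infinite horizon]\label{prob:infinite}
Minimize $\limsup_{T\to\infty}\frac1T\sum_{t=1}^T J(t)$.
\end{problem}

To state the assumptions, we define subspaces of row vectors in
$\R^{1\times d}$. Let $\mathcal O_j$ be the span of the rows of $C_jA^k$,
$k\ge0$, and let $\mathcal S=\{o: oA^k\to0\}$. The linear functions of the
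state that agent~$i$ can detect form the space
\[
  \mathcal R_i=\mathcal S+\sum_{j\preceq i}\mathcal O_j .
\]
Let $\cM$ be the space of $m\times d$ matrices whose row $a$ lies in
$\mathcal R_{i(a)}$ for every $a$.

\begin{itemize}
\item[\textbf{(A1)}] The variables $x(1)$, $w(t)$, $v_j(t)$ are independent,
zero-mean and Gaussian, with covariances $\Sigma_x\ge0$, $Q\ge0$, $R_j>0$.
\item[\textbf{(A2)}] $(A,Q^{1/2})$ is stabilizable.
\item[\textbf{(A3)}] (Team detectability) $SL=SL'$ for some $L'\in\cM$.
\end{itemize}

For $S>0$, (A3) says that each agent can detect its own target from the sensors
that reach it. It holds automatically if the graph is strongly connected and
$(A,C)$ is detectable.

\subsection{Roadmap of the results}

Estimates do not affect the dynamics, so $J(t)$ can be minimized separately for
each $t$. Let $J^*(t)$ be the minimum. We regard the coefficients of a linear
filter as controls, indexed by the lag of the measurement that they multiply.
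This gives a deterministic linear quadratic problem whose constraints stop
changing at lag $\tau$. Its solution gives Theorem~\ref{thm:finite}, its
stabilizable subspace gives Theorem~\ref{thm:infinite}, and its invariant
subspaces give Theorem~\ref{thm:order}.

\subsection{A deterministic problem in the lag variable}

The coordinates that may use $y_j(t-k)$ at time $t$ are
\[
  D_j(k)=\{a:\ell_{j,i(a)}\le k\},
\]
and $D_j(k)=D_j:=D_j(\tau)$ for $k\ge\tau$. A linear estimate has the form
\begin{equation}\label{eq:linear}
  \hat z(t)=\sum_{k=0}^{t-1}G(k)y(t-k),\qquad
  G(k)=[\,G_1(k)\ \cdots\ G_n(k)\,],
\end{equation}
where the columns of $G_j(k)$ lie in $\R^{D_j(k)}$. Define
\begin{equation}\label{eq:MH}
  M(0)=L,\qquad H(k)=M(k)-G(k)C,\qquad M(k+1)=H(k)A .
\end{equation}

\begin{lemma}\label{lem:lag}
Under (A1), for every estimate at time $t$ there is a linear estimate with no
larger error. The error of~\eqref{eq:linear} is
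\begin{equation}\label{eq:cost}
  \Tr\big(H(t-1)^\T SH(t-1)\Sigma_x\big)
  +\sum_{k=0}^{t-2}\Tr\big(H(k)^\T SH(k)Q\big)
  +\sum_{k=0}^{t-1}\sum_{j\in N}\Tr\big(G_j(k)^\T SG_j(k)R_j\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the linear span of the entries of the primitive random
variables up to time $t$. An element of $\mathcal G$ that is orthogonal to
$I_i(t)$ is independent of $I_i(t)$, and so is orthogonal to $\hat z_i(t)$.
Hence the projection of $\hat z_i(t)$ onto $\mathcal G$ is a linear function of
$I_i(t)$. The residual $\hat z^\perp$ is orthogonal to $\mathcal G$, so
discarding it lowers the error by
$\E[(\hat z^\perp)^\T S\hat z^\perp]\ge0$. Next, repeated substitution of the
dynamics gives
\[
  Lx(t)-\hat z(t)=H(t-1)x(1)+\sum_{k=0}^{t-2}H(k)w(t-k-1)
  -\sum_{k=0}^{t-1}G(k)v(t-k).
\]
The terms are independent, which gives~\eqref{eq:cost}.
\end{proof}

Write $S=B^\T B$, where $B$ is $r\times m$ and $r=\operatorname{rank}S$. Choose
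a matrix $E_j(k)$ with columns in $\R^{D_j(k)}$ such that the columns of
$V_j(k)=BE_j(k)$ form an orthonormal basis of $B\R^{D_j(k)}$. Use the same
choice for all $k\ge\tau$; matrices with no columns are allowed. The
cost~\eqref{eq:cost} depends on $G$ only through $BG$, so we may take
\begin{equation}\label{eq:GU}
  G_j(k)=E_j(k)U_j(k)
\end{equation}
with $U_j(k)$ unconstrained. Set
\[
  u(k)=\VEC(U_1(k),\dots,U_n(k)),\qquad \mu(k)=\VEC(BM(k)),\qquad
  \eta(k)=\VEC(BH(k)),
\]
and
\[
  \bA=A\otimes I_r,\quad \bQ=Q\otimes I_r,\quad
  \bC_k=\rows_{j\in N}\big(C_j\otimes V_j(k)^\T\big),\quad
  \bR_k=\diag_{j\in N}(R_j\otimes I),
\]
where the $j$-th identity in $\bR_k$ has as many columns as $V_j(k)$.
Then~\eqref{eq:MH} implies
\begin{equation}\label{eq:dual}
  \mu(0)=\VEC(BL),\qquad \eta(k)=\mu(k)-\bC_k^\T u(k),\qquad
  \mu(k+1)=\bA^\T\eta(k),
\end{equation}
and~\eqref{eq:cost} becomes
\begin{equation}\label{eq:dualcost}
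  \eta(t-1)^\T(\Sigma_x\otimes I_r)\eta(t-1)
  +\sum_{k=0}^{t-2}\eta(k)^\T\bQ\,\eta(k)
  +\sum_{k=0}^{t-1}u(k)^\T\bR_k u(k).
\end{equation}
Finally, for $P\ge0$, let
\begin{equation}\label{eq:KPhi}
  K_k(P)=P\bC_k^\T(\bC_kP\bC_k^\T+\bR_k)^{-1},\qquad
  \Phi_k(P)=P-K_k(P)\bC_kP .
\end{equation}

\subsection{Main result for Problem~\ref{prob:finite}}

\begin{theorem}\label{thm:finite}
Assume (A1). For each $t$, let
\[
  P_{t,t-1}=\Sigma_x\otimes I_r,\qquad
  P_{t,k-1}=\bA\Phi_k(P_{t,k})\bA^\T+\bQ,\qquad K_{t,k}=K_k(P_{t,k}).
\]
The estimate given by~\eqref{eq:linear}, \eqref{eq:GU} and~\eqref{eq:dual} with
$u(k)=K_{t,k}^\T\mu(k)$ is optimal, and
\[
  J^*(t)=\mu(0)^\T\Phi_0(P_{t,0})\mu(0).
\]
Its coordinate $a$ can be computed from $I_{i(a)}(t)$ as follows. Let
$\by_k^a(t')$ stack the vectors $y_j(t')\otimes E_j(k)^\T e_a$, $j\in N$.
Starting from $\xi_{t,t-1}=0$, compute
\begin{equation}\label{eq:filter}
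  \xi_{t,k}^+=\xi_{t,k}+K_{t,k}\big(\by_k^a(t-k)-\bC_k\xi_{t,k}\big),\qquad
  \xi_{t,k-1}=\bA\xi_{t,k}^+ .
\end{equation}
Then $\hat z^a(t)=\mu(0)^\T\xi_{t,0}^+$. For $k\ge\tau$, both $P_{t,k}$ and
$\xi_{t,k}$ depend only on $t-k$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. By the last statement, each time
step requires one update of a running filter, followed by $\tau$ updates with
buffered measurements.

\subsection{Main result for Problem~\ref{prob:infinite}}

Let the columns of $W$ be an orthonormal basis of $\VEC(B\cM)$, and define
\[
  \bar\bA=W^\T\bA W,\qquad \bar\bC_k=\bC_kW,\qquad \bar\bQ=W^\T\bQ W .
\]
Define $\bar K_k$ and $\bar\Phi_k$ by~\eqref{eq:KPhi} with $\bar\bC_k$ in place
of $\bC_k$.

\begin{theorem}\label{thm:infinite}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] If (A3) fails, then $J^*(t)\to\infty$. Hence every strategy has
infinite average cost.
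\item[(b)] If (A3) holds, then the equation
\begin{equation}\label{eq:ARE}
  \bar P=\bar\bA\bar\Phi_\tau(\bar P)\bar\bA^\T+\bar\bQ
\end{equation}
has a unique solution $\bar P\ge0$. Let $\bar P_k=\bar P$ for $k\ge\tau$ and
$\bar P_{k-1}=\bar\bA\bar\Phi_k(\bar P_k)\bar\bA^\T+\bar\bQ$ for
$1\le k\le\tau$. Let $\bar G(k)$ be the coefficients given by~\eqref{eq:GU}
and~\eqref{eq:dual} with $u(k)=\bar K_k(\bar P_k)^\T W^\T\mu(k)$. They decay
geometrically, and the time-invariant filter
\begin{equation}\label{eq:steady}
  \hat z(t)=\sum_{k=0}^{t-1}\bar G(k)y(t-k)
\end{equation}
is optimal for Problem~\ref{prob:infinite}. Its cost is
\[
  \bar J=\mu(0)^\T W\bar\Phi_0(\bar P_0)W^\T\mu(0).
\]
Moreover, as $t\to\infty$, $J^*(t)\to\bar J$, and the lag-$k$ coefficient in
Theorem~\ref{thm:finite} tends to $\bar G(k)$ for every $k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:infinite}.

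\begin{remark}
The delays affect the value of $\bar J$, but not whether the optimal cost is
finite.
\end{remark}

\section{The order of the MTMSE filter}\label{sec:order}

In this section $S>0$.

\subsection{Implementations and the index of an agent}

The filter of~\cite{AM} consists of a recursive state and a buffer of recent
measurements. We keep this division and count only the recursive state.

\begin{definition}\label{def:order}
Let $\zeta(t)$ consist of some coordinates of $\hat z_i(t)$. An
\emph{implementation} of $\zeta$ with \emph{order} $\rho$ and \emph{window}
$h<\infty$ is a linear system
\[
  \xi(t+1)=F(t)\xi(t)+F'(t)Y(t),\qquad
  \zeta(t)=\Gamma(t)\xi(t)+\Gamma'(t)Y(t),\qquad \xi(1)=0,
\]
where $\xi(t)\in\R^\rho$, the matrices are deterministic, and $Y(t)$ stacks the
measurements $y_j(t')\in I_i(t)$ with $t'\ge t-h$.
\end{definition}

For a component $c$, let $m_c$ be the number of coordinates that belong to its
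agents. Let $q_c$ be the number of coordinates that belong to components
incomparable with $c$. Call $c$ \emph{dominant} if $m_c>q_c$. For agent~$i$,
define
\begin{equation}\label{eq:index}
  \kappa_i=\sum_{c:\ \operatorname{stage}(c)\le\operatorname{stage}(i)}
  \min\{m_c,q_c\},\qquad
  \delta_i=\#\{c \text{ dominant}: c\preceq i\},\qquad
  \nu_i=\kappa_i+\delta_i .
\end{equation}
We call $\nu_i$ the \emph{index} of agent~$i$.

\subsection{Main result on the order}

\begin{theorem}\label{thm:order}
Fix any graph, delays and dimensions.
\begin{enumerate}
\item[(a)] Suppose $S>0$ and (A1)--(A3) hold. Any $p$ coordinates of the
estimate of agent~$i$ in~\eqref{eq:steady} have a stable time-invariant
implementation with window $\tau$ and order at most
$(p\kappa_i+\delta_i)d$. In particular, each coordinate has an implementation
of order at most $\nu_i d$.
\item[(b)] For almost every $S>0$, the following holds for almost every
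$(A,C,Q,R_1,\dots,R_n,L)$ and every $\Sigma_x\ge0$. Assumptions (A2) and (A3)
are satisfied, and in any strategy that is optimal for
Problem~\ref{prob:infinite}, every implementation of a coordinate of any
agent~$i$ has order at least $\nu_i d$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:upper}, and part (b) in
Appendices~\ref{app:spectrum} and~\ref{app:lower}. Both rest on the projections
$\Pi_j$ of $\R^m$ onto $\R^{D_j}$ that are orthogonal for the inner product
defined by $S$. Each dominant component gives a common eigenspace of these
projections, and one ordinary Kalman filter serves that whole eigenspace. Each
remaining dimension costs $d$ further states. The main work in part (b) is to
show that these dimensions have distinct poles, and that all those counted by
$\kappa_i$ appear in the estimate of agent~$i$.

\begin{corollary}\label{cor:connected}
For almost every model with $S>0$, there is an optimal strategy in which every
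agent has an implementation of order at most $d$ if and only if the graph is
strongly connected.
\end{corollary}

\begin{proof}
A strongly connected graph has $\kappa_i=0$ and $\delta_i=1$. Otherwise, take
$i$ in the last stage. If there is an incomparable pair, then $\kappa_i\ge2$.
If there is none, then all components are dominant and reach $i$, so
$\delta_i\ge2$.
\end{proof}

\begin{remark}
For a strongly connected graph, Theorem~\ref{thm:order}(a) gives order $d$ for
the whole vector $\hat z_i$, as in~\cite[Theorem~3]{AM}. More generally, when
$\kappa_i=0$, the generic order of the whole vector is exactly $\delta_i d$.
\end{remark}

\section{Some illustrative examples}\label{sec:examples}

\subsection{Platoons and formations}

Table~\ref{tab:index} evaluates~\eqref{eq:index} for scalar estimates. The
results do not depend on the delays.

\begin{table}[ht]
\centering
\caption{The generic minimal order is $\nu_i d$ (scalar estimates, $n\ge3$).}
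\label{tab:index}
\begin{tabular}{ll}
\toprule
Communication graph & Index $\nu_i$\\
\midrule
Strongly connected & $1$\\
Directed line $1\to2\to\dots\to n$ & $i$\\
Strongly connected group and one isolated agent
  & $3$ in the group, $2$ for the isolated agent\\
Leader broadcasting to followers, no other links
  & $1$ for the leader, $n$ for a follower\\
No links & $n$\\
\bottomrule
\end{tabular}
\end{table}

Thus the loss of one radio triples the order for the rest of a formation,
however large the formation is. The last row of the table also holds for
specific weights, as the next result shows. It covers the formation and platoon
costs of~\cite[Sec.~II-A]{AM}.

\begin{proposition}\label{prop:nolinks}
Suppose that there are no links, $n\ge2$, and all estimates are scalar. Fix
$S>0$ such that the graph with edges $\{i,j\}$ for $S_{ij}\ne0$ is connected.
Then, for almost every $(A,C,Q,R_1,\dots,R_n,L)$, the minimal order of every
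agent in an optimal strategy for Problem~\ref{prob:infinite} is $nd$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:lower}.

\subsection{The example from the introduction}

Here $d=1$, $\tau=0$, $L=(1,1)^\T$ and
$S=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. The model has the
form solved in Step~1 of Appendix~\ref{app:lower}, with noise precisions
$s=(2,3/4)$ and
\[
  \Omega=2\Pi_1+\tfrac34\Pi_2=\begin{bmatrix}2&1\\3/8&3/4\end{bmatrix}.
\]
The eigenvalues $\omega=9/4$ and $1/2$ have eigenvectors $(4,1)^\T$ and
$(2,-3)^\T$. The equation $\theta^2/(1-\theta)=\omega$ gives $\theta=3/4$ and
$1/2$. Since $L=\frac5{14}(4,1)^\T-\frac3{14}(2,-3)^\T$, we
obtain~\eqref{eq:intro}.

\subsection{A singular weight}

Let $x=(x_1,x_2)$ consist of two independent random walks, and suppose there
are no links. Agent~1 measures only $x_2$ and agent~2 measures only $x_1$. Take
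$L=I$ and the cost $(x_1+x_2-\hat z_1-\hat z_2)^2$. Neither agent can detect
its own target, and the error of the conditional means grows linearly in $t$.
However, (A3) holds with
$L'=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, so the optimal
team error is bounded. Detectability of each agent's target is therefore not
necessary when $S$ is singular.

\section{Discussion of the results}\label{sec:discussion}

\subsection{Computing the gains}

In~\cite{AM}, the gains on recent measurements solve a linear system whose size
grows with $\tau$. Theorem~\ref{thm:infinite} uses one algebraic Riccati
equation of size at most $md$, followed by $\tau$ Riccati steps of the same
size. For fixed dimensions, the work is linear in $\tau$.

\subsection{Scope of the lower bound}

Theorem~\ref{thm:order}(b) concerns exact optimality and linear
implementations. Special models can have smaller order. For example, a diagonal
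$S$ leaves each agent with its own Kalman filter. The exact value $\nu_i d$
applies to one scalar estimate. If $d_z^i>1$ and $\kappa_i>0$, the theorem
places the generic order of the whole vector $\hat z_i$ between $\nu_i d$ and
$(d_z^i\kappa_i+\delta_i)d$, and we have not determined it within that range.

\section{Conclusion}

MTMSE filtering does not require common information. Under stabilizability, the
average cost is finite exactly when the model is team detectable, and a
time-invariant filter is then optimal. What strong connectivity provides is a
small filter. For positive definite weights, the index~\eqref{eq:index} gives
the generic number of states that each scalar estimate needs on any graph.

\appendices

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

For $P\ge0$, completing the square gives
\begin{equation}\label{eq:square}
  \min_u\big\{u^\T\bR_ku+(\mu-\bC_k^\T u)^\T P(\mu-\bC_k^\T u)\big\}
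  =\mu^\T\Phi_k(P)\mu ,
\end{equation}
with unique minimizer $u=K_k(P)^\T\mu$. Apply this to~\eqref{eq:dualcost} for
$k=t-1,\dots,0$. By induction, the minimal cost from lag $k$ onward is
$\mu(k)^\T\Phi_k(P_{t,k})\mu(k)$. With Lemma~\ref{lem:lag}, this proves
optimality and the formula for $J^*(t)$.

The vector $E_j(k)^\T e_a$ is zero unless $a\in D_j(k)$. Hence $\by_k^a(t-k)$
is a function of $I_{i(a)}(t)$. By~\eqref{eq:GU},
$e_a^\T G(k)y(t-k)=u(k)^\T\by_k^a(t-k)$. By~\eqref{eq:filter},
\[
  \mu(k)^\T\xi_{t,k}^+=\eta(k)^\T\xi_{t,k}+u(k)^\T\by_k^a(t-k).
\]
The first term on the right equals $\mu(k+1)^\T\xi_{t,k+1}^+$ for $k\le t-2$
and vanishes for $k=t-1$. Summing over $k$ gives
$\mu(0)^\T\xi_{t,0}^+=\hat z^a(t)$. The last statement holds because $\bC_k$,
$\bR_k$ and $E_j(k)$ are constant for $k\ge\tau$. \qed

\section{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

We use the following standard result~\cite[Sec.~4.4]{AndersonMoore}. Suppose
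the dynamics of a Kalman filtering problem are detectable from the measurements
and stabilizable from the process noise, and the measurement noise covariance
is positive definite. Then the algebraic Riccati equation has a unique positive
semi-definite solution, the Riccati recursion converges to it from every
positive semi-definite initial value, and the limiting closed-loop matrix is
stable.

By its definition,
\begin{equation}\label{eq:span}
  \cM=\operatorname{span}\Big(
  \{\varphi o: j\in N,\ \varphi\in\R^{D_j},\ o\in\mathcal O_j\}
  \cup\{\varphi o:\varphi\in\R^m,\ o\in\mathcal S\}\Big).
\end{equation}
Hence $\mathcal W=\VEC(B\cM)$ is the sum of the reachable subspace of
$(\bA^\T,\bC_\tau^\T)$ and the stable subspace of $\bA^\T$. It is invariant
under $\bA^\T$ and contains the range of every $\bC_k^\T$. Since $B^\T$ is
injective, (A3) is equivalent to $\mu(0)\in\mathcal W$.

\subsection{Proof of part (a)}

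Suppose $J^*(t)$ is bounded along a sequence of times tending to infinity.
By~\eqref{eq:dualcost}, the optimal controls are bounded in $\ell^2$ along this
sequence. Pass to a subsequence on which they converge at every lag. By Fatou's
lemma, the limiting controls and their trajectory satisfy
\[
  \sum_{k\ge0}\|BG(k)\|^2<\infty,\qquad
  \sum_{k\ge0}\|BH(k)Q^{1/2}\|^2<\infty .
\]
By (A2), choose $\Lambda$ such that $A-Q^{1/2}\Lambda$ is stable. Then
\[
  BH(k+1)=BH(k)(A-Q^{1/2}\Lambda)+BH(k)Q^{1/2}\Lambda-BG(k+1)C
\]
is a stable recursion whose input tends to zero. Thus $\eta(k)\to0$.

By~\eqref{eq:dual}, $\eta(k)\equiv(\bA^\T)^k\mu(0)$ modulo $\mathcal W$. The
map induced by $\bA^\T$ on the quotient has no eigenvalue of modulus less than
one, because $\mathcal W$ contains the stable subspace. So no nonzero orbit in
the quotient tends to zero. Therefore $\mu(0)\in\mathcal W$, and (A3) holds.
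\qed

\subsection{Proof of part (b)}

Under (A3), $\mu(k)$ and $\eta(k)$ lie in $\mathcal W$ for all controls. In the
coordinates $W^\T\mu$ and $W^\T\eta$, the
problem~\eqref{eq:dual}--\eqref{eq:dualcost} has the same form, with matrices
$\bar\bA$, $\bar\bC_k$, $\bar\bQ$ and $W^\T(\Sigma_x\otimes I_r)W$. We use
these coordinates in the rest of this proof.

The pair $(\bar\bA,\bar\bC_\tau)$ is detectable, because $\bA^\T$ is stable on
$\mathcal W$ modulo the reachable subspace. To check stabilizability, suppose
$\bar\bA^\T\psi=\lambda\psi$ and $\bar\bQ\psi=0$ with $|\lambda|\ge1$. Write
$W\psi=\VEC(X)$. Then $XA=\lambda X$ and $XQ=0$, so $X=0$ by (A2). Hence
$(\bar\bA,\bar\bQ^{1/2})$ is stabilizable.

The standard result now applies to~\eqref{eq:ARE}. In these coordinates, the
matrices $P_{t,k}$ with $k\ge\tau$ converge to $\bar P$ as $t\to\infty$. By
continuity, $P_{t,k}\to\bar P_k$ for every fixed $k$. The minimizing controls
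are unique, so they do not depend on the coordinates. This proves convergence
of the coefficients and $J^*(t)\to\bar J$. In particular, every strategy has
average cost at least $\bar J$.

Under the limiting feedback, $\mu(k)$, $\eta(k)$ and $u(k)$ decay
geometrically. By~\eqref{eq:square},
\begin{equation}\label{eq:telescope}
  \mu(k)^\T\bar\Phi_k(\bar P_k)\mu(k)
  =u(k)^\T\bR_ku(k)+\eta(k)^\T\bar\bQ\eta(k)
  +\mu(k+1)^\T\bar\Phi_{k+1}(\bar P_{k+1})\mu(k+1).
\end{equation}
Summing over $k$ shows that the error~\eqref{eq:dualcost} of the
filter~\eqref{eq:steady} tends to $\bar J$. So its average cost is $\bar J$.
\qed

\section{Proof of Theorem~\ref{thm:order}(a)}\label{app:upper}

From now on $S>0$, and orthogonality in $\R^m$ refers to
$\langle\varphi,\psi\rangle=\varphi^\T S\psi$. Let $\Pi_j$ be the orthogonal
projection onto $\R^{D_j}$. The objects $D_j$, $\Pi_j$ and $\mathcal R_j$ are
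the same for all agents $j$ of a component $c$, and we also index them by $c$.
A subspace is \emph{reducing} if it is invariant under every $\Pi_j$. The
orthogonal projection onto a reducing subspace commutes with every $\Pi_j$.

\subsection{Reducing subspaces}

\begin{lemma}\label{lem:decomp}
The space $\R^m$ is an orthogonal direct sum of reducing subspaces $X_l$, one
for each stage $l$, and $Y_c$, one for each dominant component $c$, with the
following properties.
\begin{enumerate}
\item $\dim Y_c=m_c-q_c$ and $Y_c\subseteq\R^{D_c}$. On $Y_c$, the projection
$\Pi_j$ is the identity if $j\preceq c$ and is zero otherwise.
\item $\dim X_l=\sum_{c\text{ in stage }l}\min\{m_c,q_c\}$. Every nonzero
vector of $X_l$ vanishes on the stages before $l$ and is nonzero at some
coordinate of stage $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_l$ be the space of vectors supported on stages $l,l+1,\dots$. If $j$ is
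in stage $l$, then $Z_{l+1}\subseteq\R^{D_j}\subseteq Z_l$. So every $\R^{D_j}$
contains or is contained in every $Z_l$, and the $Z_l$ are reducing. The spaces
$\mathcal L_l=Z_l\cap Z_{l+1}^\perp$ are therefore reducing and form an
orthogonal decomposition of $\R^m$. The dimension of $\mathcal L_l$ is the
number of coordinates in stage $l$.

For a dominant $c$, let
\begin{equation}\label{eq:Yhat}
  \hat Y_c=\{\varphi\in\R^{D_c}:(S\varphi)_b=0
  \text{ whenever } i(b)\not\preceq c\}.
\end{equation}
There is one equation for each coordinate strictly after $c$ and one for each
coordinate incomparable with $c$. Thus $\dim\hat Y_c\ge m_c-q_c$. If
$j\preceq c$, then $\hat Y_c\subseteq\R^{D_j}$. Otherwise no $b\in D_j$
satisfies $i(b)\preceq c$, so $\hat Y_c\perp\R^{D_j}$.

Choose $Y_c\subseteq\hat Y_c$ of dimension $m_c-q_c$. Different $Y_c$ are
orthogonal, since some $\Pi_j$ is the identity on one and zero on the other. If
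$c$ is in stage $l$, then $Y_c\subseteq\mathcal L_l$. Let $X_l$ be the
orthogonal complement of these $Y_c$ in $\mathcal L_l$. It is reducing and has
the stated dimension. A vector of $\mathcal L_l$ that vanishes on stage $l$
lies in $Z_{l+1}\cap Z_{l+1}^\perp=\{0\}$.
\end{proof}

\subsection{The tail problem}

Given $M(\tau)\in\cM$, the \emph{tail problem} is to minimize
\begin{equation}\label{eq:tail}
  \sum_{k\ge\tau}\Big[\Tr\big(H(k)^\T SH(k)Q\big)
  +\sum_{j\in N}\Tr\big(G_j(k)^\T SG_j(k)R_j\big)\Big]
\end{equation}
subject to the dynamics in~\eqref{eq:MH} and $\Pi_jG_j(k)=G_j(k)$.

The stationary feedback of Theorem~\ref{thm:infinite} solves this problem.
Indeed, the optimal values of its finite truncations are lower bounds, and by
convergence of the Riccati recursion they tend to the value that the feedback
attains in~\eqref{eq:telescope}. The solution is unique by strict convexity in
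$G$. Thus there are linear maps $\mathcal F:\cM\to\cM$ and $\mathcal K$, with
$\mathcal F$ stable, such that the solution is
\[
  M(k)=\mathcal F^{k-\tau}M(\tau),\qquad G(k)=\mathcal K M(k).
\]
The sequence $(\bar G(k))_{k\ge\tau}$ is the solution for the matrix $M(\tau)$
produced by the first $\tau$ steps.

\begin{lemma}\label{lem:commute}
Let $\Psi$ be the orthogonal projection onto a reducing subspace. Then
$\Psi\cM\subseteq\cM$, $\mathcal F(\Psi M)=\Psi\mathcal F(M)$ and
$\mathcal K(\Psi M)=\Psi\mathcal K(M)$.
\end{lemma}

\begin{proof}
The map $\Psi$ preserves each $\R^{D_j}$. So it preserves admissible controls
and, by~\eqref{eq:span}, it preserves $\cM$. The cost~\eqref{eq:tail} of
$(M,G)$ is the sum of the costs of $(\Psi M,\Psi G)$ and
$((I-\Psi)M,(I-\Psi)G)$. Let $G$ be optimal for $M$. If $G'$ were better than
$\Psi G$ for $\Psi M$, then $\Psi G'+(I-\Psi)G$ would be better than $G$ for
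$M$. Hence $\Psi G$ is optimal for $\Psi M$, and uniqueness gives the claim.
\end{proof}

\subsection{Construction of the implementation}

The terms of~\eqref{eq:steady} with $k\le\tau$ use only the buffer. For the
other terms, decompose $M(\tau)$ according to Lemma~\ref{lem:decomp}. By
Lemma~\ref{lem:commute}, each piece generates coefficients whose columns stay
in the corresponding subspace. The rows of agent~$i$ vanish on $X_l$ for
$l>\operatorname{stage}(i)$ and on $Y_c$ for $c\not\preceq i$. Two kinds of
pieces remain.

\emph{The spaces $X_l$ with $l\le\operatorname{stage}(i)$.} Their sum has
dimension $\kappa_i$. The matrices in $\cM$ with columns in this sum form an
$\mathcal F$-invariant space of dimension $\rho\le\kappa_i d$. Assume $\rho>0$,
since otherwise this piece is zero. Fix a coordinate $a$ of agent~$i$, and let
$g(k)$ be row $a$ of the coefficient generated by this piece. By the
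Cayley--Hamilton theorem, $(g(k))_{k\ge\tau}$ satisfies a monic scalar
recurrence of degree $\rho$ whose roots lie in the open unit disc. Define
\[
  \xi_b(t)=\sum_{k>\tau}g(k+b)y(t-k),\qquad b=0,\dots,\rho .
\]
Then
\[
  \xi_b(t+1)=\xi_{b+1}(t)+g(\tau+1+b)y(t-\tau),\qquad b<\rho,
\]
and the recurrence expresses $\xi_\rho$ as a fixed linear combination of
$\xi_0,\dots,\xi_{\rho-1}$. This is a stable system of order $\rho$ whose
output $\xi_0$ is the required sum. Its input involves only $y_j(t-\tau)$ with
$j\preceq i$, which is in the buffer. For $p$ coordinates we need at most
$p\kappa_i d$ states.

\emph{A space $Y_c$ with $c\preceq i$.} Let $\varphi_1,\varphi_2,\dots$ be an
orthonormal basis of $Y_c$. Each line $\R\varphi_b$ is reducing.
By~\eqref{eq:span}, its projection maps $\cM$ onto
$\{\varphi_b o:o\in\mathcal R_c\}$. For the initial value $\varphi_b o$, the
optimal controls have the form $G_j(k)=\varphi_b g_j(k)$, with $g_j=0$ unless
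$j\preceq c$. Substituting in~\eqref{eq:tail} gives a problem for the row
vectors $g_j(k)$ that does not depend on $b$.

Identify $\mathcal R_c$ with row vectors of length $\dim\mathcal R_c\le d$. The
solution is then $g(k)=oF_c^{k-\tau}K_c$, where $F_c$ is stable and neither
$F_c$ nor $K_c$ depends on $b$. The contribution of $Y_c$ to all coordinates of
agent~$i$ is therefore a linear function of the single state
\[
  \xi_c(t)=\sum_{k>\tau}F_c^{k-\tau}K_c\,y(t-k),\qquad
  \xi_c(t+1)=F_c\big(\xi_c(t)+K_c\,y(t-\tau)\big).
\]
It uses only sensors $j\preceq c$, and these reach $i$. There are $\delta_i$
such states, each of dimension at most $d$. The total order is at most
$(p\kappa_i+\delta_i)d$. \qed

\section{The spectrum of a weighted sum of the projections}\label{app:spectrum}

For $s\in(0,\infty)^n$, define
\[
  \Omega=\sum_{j\in N}s_j\Pi_j .
\]
This operator is self-adjoint. It is positive definite because the sets $D_j$
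cover all coordinates. A vector $\varphi$ is \emph{hidden} at coordinate $a$ if
$(\Pi_j\varphi)_a=0$ for all $j$. An eigenvector of $\Omega$ that is hidden at
$a$ satisfies $\varphi_a=0$. The aim of this appendix is the following result.

\begin{proposition}\label{prop:spectrum}
For almost every $(S,s)$ and every coordinate $a$, the operator $\Omega$ has
$\nu_{i(a)}$ eigenvectors with distinct eigenvalues, none of which is hidden at
$a$.
\end{proposition}

\subsection{Multiplicities}

We will need to delete a coordinate, so we state the first lemma for an
arbitrary family $D_1,\dots,D_n$ of subsets of the coordinates. Let
$\sigma(a)=\{j:a\in D_j\}$. Group coordinates with the same $\sigma$ into
\emph{classes}, and order the classes by inclusion of $\sigma$. For the family
that comes from a graph, the classes are the components and the order is
$\preceq$. Define $m_c$, $q_c$ and dominance for classes as before, and put
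$\omega_c=\sum_{j\in\sigma(c)}s_j$.

\begin{lemma}\label{lem:mult}
For any such family and almost every $(S,s)$, the numbers $\omega_c$ are
distinct, $\omega_c$ is an eigenvalue of $\Omega$ of multiplicity exactly
$m_c-q_c$ for each dominant $c$, and all other eigenvalues are simple.
\end{lemma}

\begin{proof}
The $\omega_c$ are different linear forms in $s$, so they are distinct for
almost every $s$. As in~\eqref{eq:Yhat}, consider the vectors $\varphi$
supported on $\{b:\sigma(b)\supseteq\sigma(c)\}$ with $(S\varphi)_b=0$ whenever
$\sigma(b)\not\subseteq\sigma(c)$. They form a space of dimension at least
$m_c-q_c$ on which $\Omega=\omega_cI$. So the number of distinct eigenvalues is
at most
\begin{equation}\label{eq:count}
  m-\sum_{c\text{ dominant}}(m_c-q_c-1)=\sum_c\min\{m_c,q_c+1\},
\end{equation}
and equality implies the lemma. Since $\Omega$ is diagonalizable, the number of
distinct eigenvalues is the dimension of the span of
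$I,\Omega,\dots,\Omega^{m-1}$. This is the rank of a real-analytic function of
$(S,s)$. It therefore suffices to attain~\eqref{eq:count} at one point.

Fix $s$ with distinct $\omega_c$. At $S=I$, $\Omega$ is diagonal and equals
$\omega_c$ on class $c$. For $S$ in a small ball around $I$, the eigenvalues
stay in disjoint discs centered at the $\omega_c$. The spectral projection
$\mathcal P_c$ for disc $c$ is a contour integral of the resolvent, so it is
real-analytic in $S$. The number of distinct eigenvalues in that disc is the
dimension of the span of $\Omega^k\mathcal P_c$, $0\le k<m$. If this number is
at least $\min\{m_c,q_c+1\}$ at one point of the ball, then the same holds
almost everywhere in the ball. So we may treat each class separately.

Form $\min\{m_c,q_c\}$ disjoint pairs $(a,b)$, where $a$ is in $c$ and $b$ is
in a class $c'$ incomparable with $c$; the class $c'$ may vary with the pair.
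Let $S$ equal $I$ except for an entry $S_{ab}=S_{ba}=\varepsilon$ for each
pair. Then $S$ and all $\Pi_j$ are block diagonal with respect to the pairs and
the remaining single coordinates. On a pair, $\Omega$ acts as
\[
  \begin{bmatrix}\omega_c&\alpha\varepsilon\\
  \beta\varepsilon&\omega_{c'}\end{bmatrix},\qquad
  \alpha=\sum_{j\in\sigma(a)\setminus\sigma(b)}s_j>0,\qquad
  \beta=\sum_{j\in\sigma(b)\setminus\sigma(a)}s_j>0 .
\]
Its eigenvalues solve
$(\omega-\omega_c)(\omega-\omega_{c'})=\alpha\beta\varepsilon^2$. The root near
$\omega_c$ differs from $\omega_c$ when $\varepsilon\ne0$, and it tends to
$\omega_c$ as $\varepsilon\to0$. We can thus choose small values of
$\varepsilon$, one for each pair, that make these roots distinct. Any unpaired
coordinate of $c$ contributes the further eigenvalue $\omega_c$. Disc $c$ then
contains $\min\{m_c,q_c+1\}$ distinct eigenvalues.
\end{proof}

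\subsection{Hidden eigenvectors}

We return to the family that comes from the graph. Call an eigenvalue
\emph{free} if it differs from $\omega_c$ for every dominant $c$.

\begin{lemma}\label{lem:hidden}
For almost every $(S,s)$, the following holds for all coordinates $a$. If an
eigenvector $\varphi$ with a free eigenvalue is hidden at $a$, then
$\varphi\in\R^{D_{i(a)}}$.
\end{lemma}

\begin{proof}
Fix $a$ and put $i=i(a)$. If $m=1$, no eigenvector is hidden, so assume $m>1$.
Use primes for the objects obtained by deleting coordinate $a$ from every $D_j$
and deleting row and column $a$ from $S$. Assume that the conclusion of
Lemma~\ref{lem:mult} holds for the primed family, which is true almost
everywhere.

Let $\varphi$ be hidden at $a$, with free eigenvalue $\omega$. Both $\varphi$
and $\Pi_j\varphi$ vanish at $a$, and $\varphi-\Pi_j\varphi$ is orthogonal to
$\R^{D_j\setminus\{a\}}$. Hence $\Pi_j\varphi=\Pi_j'\varphi$ for all $j$, and
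$\Omega'\varphi=\omega\varphi$.

The eigenvalue $\omega$ is simple for $\Omega'$. Otherwise, by
Lemma~\ref{lem:mult}, $\omega=\omega_c$ for a class with $m_c'-q_c'\ge2$. Since
$m_c\ge m_c'$ and $q_c\le q_c'+1$, this class would be dominant in the original
family, and $\omega$ would not be free.

Consequently, once $(S',s)$ is fixed, there are only finitely many
possibilities for $\varphi$ up to scale. The same is true of
$\psi=\varphi-\Pi_i'\varphi$. Since $a\in D_i$ and $\psi\perp\R^{D_i}$,
\[
  \sum_{b\ne a}S_{ab}\psi_b=0 .
\]
The entries $S_{ab}$ do not occur in $S'$. For each possible nonzero $\psi$,
this equation confines them to a hyperplane. The set of exceptional $(S,s)$ is
semialgebraic, hence measurable, and it is null by Fubini's theorem. Outside
it, $\psi=0$, which means $\varphi\in\R^{D_i}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectrum}}

Take $(S,s)$ for which Lemmas~\ref{lem:mult} and~\ref{lem:hidden} hold and all
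minors of $S$ are nonzero. The last property holds almost everywhere, since the
Hilbert matrix has it. The eigenspace of $\omega_c$ is $Y_c=\hat Y_c$ for each
dominant $c$. Each $X_l$ therefore has a basis of eigenvectors with simple free
eigenvalues. Fix $a$ and put $i=i(a)$.

\emph{Dominant components.} Let $c\preceq i$ be dominant, so that $a\in D_c$.
The space $\hat Y_c$ is the kernel of a submatrix of $S$ with column set $D_c$
and fewer rows than columns. This submatrix still has full row rank after
column $a$ is removed. So its kernel contains a vector with $\varphi_a=1$,
which is not hidden at $a$. This gives $\delta_i$ eigenvectors.

\emph{Free eigenvalues.} Let $\varphi\in X_l$ be an eigenvector, where
$l\le\operatorname{stage}(i)$. We show that it is not hidden at $a$. Let $N_0$
be the set of agents $j$ such that $\varphi$ vanishes on the coordinates of
every $j'\preceq j$. This set is a union of components, and it contains every
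agent that reaches one of its members.

We claim that $\Pi_j\varphi=\varphi$ for $j\in N_0$, and argue by induction
along the order of the components. Let $b$ be a coordinate of $j\in N_0$, so
$\varphi_b=0$. If $j'\not\preceq j$, then $(\Pi_{j'}\varphi)_b=0$ because
$b\notin D_{j'}$. If $j'\preceq j$ lies in a different component, then
$(\Pi_{j'}\varphi)_b=\varphi_b=0$ by induction. For $j'$ in the component of
$j$, we have $\Pi_{j'}=\Pi_j$. Thus $(\Omega\varphi)_b=0$ forces
$(\Pi_j\varphi)_b=0$. So $\varphi$ is hidden at $b$, and
Lemma~\ref{lem:hidden} gives $\varphi\in\R^{D_j}$. This proves the claim.

It follows that each $j\in N_0$ reaches every agent on whose coordinates
$\varphi$ is nonzero. By the definition of $N_0$, it then reaches every agent
outside $N_0$. Hence no incomparable pair has one member in $N_0$ and the other
outside, and $N_0$ is a union of stages. By Lemma~\ref{lem:decomp}, $\varphi$
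is nonzero somewhere on stage $l$. So stage $l$ is disjoint from $N_0$.

Suppose that $\varphi$ is hidden at $a$. By Lemma~\ref{lem:hidden},
$\varphi\in\R^{D_i}$. As above, $i$ reaches every agent outside $N_0$, and in
particular all of stage $l$. Since $l\le\operatorname{stage}(i)$, agent~$i$
must lie in stage $l$, and its component $c$ is comparable with every component
of that stage. A stage is connected under incomparability, so it consists of
$c$ alone. Then $q_c=0$ and $X_l=\{0\}$, a contradiction.

The spaces $X_l$ with $l\le\operatorname{stage}(i)$ thus supply $\kappa_i$
further eigenvectors that are not hidden at $a$. All $\kappa_i+\delta_i$
eigenvalues are distinct. \qed

\section{Proof of Theorem~\ref{thm:order}(b)}\label{app:lower}

By Fubini's theorem and Proposition~\ref{prop:spectrum}, for almost every $S$
there is an $s$ for which the conclusion of that proposition holds. There are
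finitely many coordinates, so Theorem~\ref{thm:order}(b) follows from the next
lemma.

\begin{lemma}\label{lem:lower}
Fix $S>0$ and a coordinate $a$. Suppose that, for some $s$, the operator
$\Omega$ has eigenvectors $\varphi_1,\dots,\varphi_\nu$ with distinct
eigenvalues $\omega_1,\dots,\omega_\nu$, none of which is hidden at $a$. Then,
for almost every $(A,C,Q,R_1,\dots,R_n,L)$ and every $\Sigma_x\ge0$,
assumptions (A2) and (A3) hold, and every implementation of coordinate $a$ in
an optimal strategy for Problem~\ref{prob:infinite} has order at least $\nu d$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of parameters for which $Q>0$, $R_j>0$ and $(A,C_j)$ is
detectable for all $j$. It is open and its complement is null. It is also
connected: scaling $A$ toward zero preserves detectability, and at $A=0$ the
other parameters range over a convex set. On $\Theta$, (A2) and (A3) hold,
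$\cM=\R^{m\times d}$, and we may take $W=I$.

Let $\bar g(k)$ be row $a$ of $\bar G(k)$. For $h\ge\tau$, define the block
Hankel matrix
\[
  \mathcal H_h=\big[\bar g(h+1+p+p')\big]_{0\le p,p'<\nu d}.
\]
We first show that it has rank $\nu d$ at one point of $\Theta$, then that it
has this rank almost everywhere, and finally that its rank bounds the order.

\emph{Step 1: one model.} Let $A$ be the cyclic shift of $\R^d$, with
$Ae_b=e_{b+1}$ and indices modulo $d$. Take $Q=I$ and $R_j=s_j^{-1}I$. Let the
first row of $C_j$ be $e_1^\T$, and let its other rows be zero. Each pair
$(A,C_j)$ is observable.

In the tail problem, only the first column $\gamma_j(k)\in\R^{D_j}$ of $G_j(k)$
affects the dynamics, so the other columns are zero at the optimum. The
dynamics depend only on $\gamma=\sum_j\gamma_j$. For given $\gamma$, the
control cost $\sum_j\langle\gamma_j,\gamma_j\rangle/s_j$ is minimized by
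\begin{equation}\label{eq:split}
  \gamma_j=s_j\Pi_j\Omega^{-1}\gamma ,
\end{equation}
and the minimum is $\langle\gamma,\Omega^{-1}\gamma\rangle$. Indeed, this
choice is feasible, and the first variation vanishes along every perturbation
with entries in the $\R^{D_j}$ and sum zero.

In an orthonormal eigenbasis of $\Omega$, the tail problem now splits into $m$
independent problems. The one with eigenvalue $\omega$ is dual to Kalman
filtering with dynamics $A$, process covariance $I$, sensor $e_1^\T$ and noise
variance $1/\omega$. Let $\theta\in(0,1)$ be the solution of
\[
  \frac{\theta^2}{1-\theta}=d\,\omega .
\]
Direct substitution shows that the Riccati solution is the diagonal matrix with
entries
\[
  \frac d\theta,\quad \frac d\theta-d+1,\quad\dots,\quad\frac d\theta-1,
\]
and that the Kalman gain is $\theta e_1$. The optimal row state is multiplied
on the right by $(I-\theta e_1e_1^\T)A$ at each step. Starting from $e_1^\T$,
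the scalar control after $k$ steps is $\theta(1-\theta)^{k/d}$ if $d$ divides
$k$, and is zero otherwise. In both cases it equals
\[
  \frac\theta d\sum_{\lambda^d=1-\theta}\lambda^k .
\]

The linear map $L\mapsto M(\tau)$ is invertible. This is because $A$ is
invertible, the gains do not depend on $L$, and
$I-K_k(P)\bC_k=(I+P\bC_k^\T\bR_k^{-1}\bC_k)^{-1}$. Choose $L$ so that
$M(\tau)=\sum_{b=1}^\nu\varphi_be_1^\T$. By~\eqref{eq:split},
\[
  \gamma_j(\tau+k)=\sum_{b=1}^\nu
  \frac{s_j\theta_b}{d\,\omega_b}\,\Pi_j\varphi_b
  \sum_{\lambda^d=1-\theta_b}\lambda^k .
\]
The $\theta_b$ are distinct, since $\theta$ is strictly increasing in $\omega$.
No $\varphi_b$ is hidden at $a$. Hence
$\bar g(\tau+k)=\sum_\lambda\beta_\lambda\lambda^k$, where $\lambda$ ranges
over $\nu d$ distinct nonzero complex numbers and every row vector
$\beta_\lambda$ is nonzero. Therefore
\[
  \mathcal H_h=\big[\lambda^p\big]_{p,\lambda}\;
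  \big[\lambda^{h+1-\tau+p'}\beta_\lambda\big]_{\lambda,p'} .
\]
The first factor is an invertible Vandermonde matrix. The second has full row
rank: if the combination of its rows with coefficients $\alpha_\lambda$
vanishes, then Vandermonde invertibility gives $\alpha_\lambda\beta_\lambda=0$
for all $\lambda$. So $\mathcal H_h$ has rank $\nu d$.

\emph{Step 2: almost every model.} The solution $\bar P$ is real-analytic on
$\Theta$. To see this, note that the derivative of the right side
of~\eqref{eq:ARE} at $\bar P$ is $\Delta\mapsto F\Delta F^\T$, where $F$ is the
stable closed-loop matrix. The analytic implicit function theorem gives a local
branch of solutions. Since $\bar P\ge\bQ>0$, this branch is positive definite,
so by uniqueness it equals $\bar P$. Thus $\mathcal H_h$ is real-analytic on
$\Theta$. By Step~1, it has rank $\nu d$ almost everywhere, simultaneously for
the countably many $h\ge\tau$. Fix a model with this property.

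\emph{Step 3: the order.} Consider an optimal strategy in which coordinate $a$
has an implementation of order $\rho$ and window $h$. Enlarging the window if
necessary, assume $h\ge\tau$. Write
$\hat z^a(t)=\sum_kg_t(k)y(t-k)$. Let $\hat z^*(t)$ be the estimate of
Theorem~\ref{thm:finite}, and let $g_t^*(k)$ be the coefficients of its
coordinate $a$.

The admissible estimates at time $t$ form a linear space, so the projection
theorem gives
\[
  \epsilon(t):=J(t)-J^*(t)
  =\E\big[(\hat z(t)-\hat z^*(t))^\T S(\hat z(t)-\hat z^*(t))\big].
\]
Keeping only coordinate $a$, and only the contribution of the measurement
noise, we obtain
\[
  \epsilon(t)\ge\lambda_{\min}(S)\,\min_j\lambda_{\min}(R_j)
  \sum_{k=0}^{t-1}\|g_t(k)-g_t^*(k)\|^2 .
\]
The strategy is optimal and $J^*(t)\to\bar J$, so the averages of the
nonnegative numbers $\epsilon(t)$ tend to zero. Hence there is a sequence of
times $t\to\infty$ along which $\sum_{p<\nu d}\epsilon(t+p)\to0$. By
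Theorem~\ref{thm:infinite}, $g_t^*(k)\to\bar g(k)$. Along this sequence,
therefore,
\begin{equation}\label{eq:hankel}
  \big[g_{t+p}(h+1+p+p')\big]_{0\le p,p'<\nu d}\longrightarrow\mathcal H_h .
\end{equation}
Block $(p,p')$ on the left is the coefficient of $y(t-h-1-p')$ in
$\hat z^a(t+p)$. That measurement is in no buffer from time $t$ onward, so it
affects $\hat z^a(t+p)$ only through $\xi(t)\in\R^\rho$. The left side
of~\eqref{eq:hankel} thus has rank at most $\rho$, and so does its limit. We
conclude that $\rho\ge\nu d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nolinks}]
Here $\nu_i=n$, so the upper bound follows from Theorem~\ref{thm:order}(a).
Since $\Pi_j=e_je_j^\T S/S_{jj}$, the eigenvalue equation for $\Omega$ is
\[
  s_a(S\varphi)_a=\omega S_{aa}\varphi_a,\qquad a\in N .
\]
Suppose that an eigenvector has support $D\ne N$. By connectivity, there is a
$b\notin D$ with $S_{ba}\ne0$ for some $a\in D$. The equation
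$(S\varphi)_b=0$ confines $\varphi$ to a hyperplane of $\R^D$, and in
particular $|D|\ge2$. For $a\in D$, we have
$s_a=\omega S_{aa}\varphi_a/(S\varphi)_a$. After normalizing $\varphi$, the
pairs $(\omega,\varphi)$ range over a manifold of dimension $|D|-1$. So
$(s_a)_{a\in D}$ lies in a smooth image of that manifold, which is a null set.

Thus, for almost every $s$, no eigenvector has a zero coordinate. All
eigenvalues are then simple, because an eigenspace of dimension at least two
contains a nonzero vector with a zero coordinate. Also, no eigenvector is
hidden at any coordinate. Lemma~\ref{lem:lower} applies with $\nu=n$.
\end{proof}

\end{document}
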